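# Satellite Federated Model Aggregation: Causal Scheduling and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In satellite federated edge learning (FEEL), each global round ends with a ground server collecting the sum of $M$ orbit models over time-varying links. If all future link states are known, summation is the transpose of broadcasting, and it can finish as soon as each orbit on its own could have delivered one model. Broadcasting meets this bound without knowing the future. We prove that summation cannot. When link states are revealed slot by slot, $\Theta(\log M)$ models' worth of capacity per orbit is necessary and sufficient in the worst case. The converse covers all nonlinear randomized codes, even with server feedback and one percent of the coordinates in error, while a deterministic uncoded scheduler needs only about $1+\ln M$. For real-valued models and mean squared error $\mu$, the factor is $\Theta(\log\min\{M,1/\mu\})$. With transient inter-orbit links it becomes $M^{1-o(1)}$, almost the cost of downloading every model separately. The main tool is an entropy inequality for nested random subsets of orbits.

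## I. Introduction

Low-earth-orbit (LEO) constellations collect more data than they can send to the ground. FEEL responds by training on board and transmitting only models. Its running time then depends heavily on the slow and intermittent connection between the satellites and the ground parameter server (PS).

The FedMega architecture of Shi et al. [1] isolates this bottleneck. Laser links first give all satellites of an orbit the same averaged model. The orbit models then travel over ground-to-satellite links (GSLs) to several ground stations (GSs), and from there over ground dedicated lines (GDLs) to the PS. To minimize latency, FedMega solves a maximum-flow problem in every slot, using the link rates of that slot. Its delay model treats downloading and broadcasting as dual operations of equal duration.

The PS, however, needs only the sum of the models. This paper asks how quickly any slot-by-slot scheme can deliver that sum, and whether the two directions really are dual.

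### A. Challenges and Related Works

*1) Challenges for Global Aggregation:* Orbital motion is predictable, but weather, interference and outages are not. In a broadcast this hardly matters, because any sufficiently large collection of coded symbols can be decoded. In a sum, contributions are mixed on the way, and each must be counted exactly once. An orbit must commit to its early symbols before it knows with whom it will share the later ones.

*2) Recent Studies for Aggregation over Known Networks:* Transposing a linear multicast code gives a code for computing a sum, so the min-cut bound is achievable in a known network with one receiver [2]–[4]. Recent work on collective communication studies throughput on fixed networks [5], [6]. For multicast, random linear coding attains the min-cut without advance knowledge of the network [7].

*3) Recent Studies for Aggregation under Uncertainty:* Uncoded aggregation through a shared link is the disjoint set cover problem. It has an $O(\log M)$-competitive online algorithm when the final minimum degree is known [8], and an $O(\log^2M)$-competitive one otherwise [9]. Uncoded schedules can lose a logarithmic factor against the minimum degree even offline [10]. Online aggregation in dynamic graphs has been studied for indivisible data items [11], and address-oblivious gossip needs more messages for aggregation than for rumor spreading [12]. Chen et al. [13] showed that node crashes can greatly increase the bit cost of a scalar sum. Hierarchical coded aggregation [14] lets the relays wait until the whole erasure pattern has occurred.

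*4) Limitations of Existing Studies:* The set-cover bounds do not apply to codes. Indeed, coding removes their logarithmic loss entirely when the future is known. The other lower bounds concern indivisible items or scalar inputs, whereas a long model can be split and coded across coordinates. To our knowledge, it was not known whether a causal code can compute a sum within a constant factor of the min-cut.

### B. Contributions

We measure a scheme by the flow that each orbit, taken alone, must have been offered before the sum is guaranteed to arrive. For models of $d$ symbols over a large field, the answer with a known future is $d$. Our results for causal schemes are the following.

1. We prove that every causal code needs $\Omega(d\log M)$ in the worst case. This is the main result. It holds with a single GS, a constant GDL rate and independent link outages, and it shows that causality breaks the duality between summation and multicast.
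2. We give a deterministic scheduler that needs $\lceil d\ln M\rceil+d$. Hence coding improves on uncoded causal scheduling by at most a constant factor in the worst case.
3. We determine the order of the requirement for real-valued models under a mean squared error constraint. The converse covers quantization, sparsification and the dropping of late orbits.
4. We prove that transient inter-orbit links raise the requirement to $dM^{1-o(1)}$.

### C. Organization and Notations

Section II gives the model and Section III the scheduler. Section IV states the limits, Section V evaluates two cases, and Section VI concludes. The main proofs are in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$, $X_U=(X_m)_{m\in U}$, $U^c=[M]\setminus U$ and $Y_{<t}=(Y_1,\dots,Y_{t-1})$. The $j$-th coordinate of $X$ is $X[j]$. Entropies are in base $q$, the size of the symbol alphabet.

## II. System Model

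### A. Global Aggregation over a LEO Constellation

After intra-orbit aggregation, each of the $M\ge2$ orbits acts as one node. Orbit $m$ holds a weighted and quantized model $X_m\in\mathbb Z_q^d$, where $q\ge2$. The PS wants

$$S=X_1+\dots+X_M \pmod q .$$

### B. Network Model

In slot $t$, the GSLs from orbit $m$ to GS $g$ can together carry $u_{m,g}(t)$ symbols. The GDL of GS $g$ can carry $c_g(t)$ symbols. We call this collection of nonnegative integers the *contact plan*. As in the per-slot flow problem of [1], a GS keeps no data between slots and orbits do not communicate with each other. Section IV examines both restrictions.

If orbit $m$ had the network to itself, its maximum flow by slot $T$ would be

$$n_m(T)=\sum_{t\le T}\sum_g\min\{u_{m,g}(t),c_g(t)\}.$$

Define

$$\tau(D)=\min\{T:\ n_m(T)\ge D\text{ for all }m\}.$$

### C. Causal Schemes and Latency Guarantees

In a *causal* scheme, all nodes share the following information in slot $t$:

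- the contact plan up to and including slot $t$;
- a random seed $\Omega$, independent of the models and the plan;
- everything the PS received before slot $t$.

An orbit transmits arbitrary functions of this information and its own model. A GS transmits an arbitrary function of this information and what it receives in the slot. The free feedback in the third item strengthens the converses, and our schemes do not use it. A *plan-aware* scheme also knows the future plan.

An estimate of $S$ is *exact* if it is always correct. It is *reliable* if, for independent uniform models, the expected fraction of wrong coordinates is at most $1/100$. A scheme has *guarantee* $D$ if, on every plan with $\tau(D)<\infty$, it produces its exact or reliable estimate by slot $\tau(D)$. Let $D^\star$ be the smallest guarantee of a reliable causal scheme.

The main converse uses *on-off plans*. These have one GS with constant GDL capacity $b$. In slot $t$, the orbits in a visible set $A_t$ have GSL capacity $b$, and the others are in outage. On these plans we even allow *genie-aided* schemes, in which the GS sees the entire model of every visible orbit. The PS then receives

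$$Y_t=\varphi_t(X_{A_t},Y_{<t},\Omega,A_1,\dots,A_t)\in\mathbb Z_q^b \tag{1}$$

for arbitrary functions $\varphi_t$.

## III. Causal Aggregation Architecture

### A. Design Principles

One GDL symbol can serve many orbits if the GS adds their contributions. In each slot, deal out the $c_g(t)$ symbol positions of GS $g$ cyclically, giving orbit $m$ the next $\min\{u_{m,g}(t),c_g(t)\}$ positions. The orbits that receive a position form its *access set*. By slot $T$, orbit $m$ has belonged to exactly $n_m(T)$ access sets.

The following benchmark specializes the known results of [2]–[4], [7].

**Proposition 1 (Benchmark).** *No scheme is exact before slot $\tau(d)$. If $q$ is prime, then:*

1. *an exact plan-aware scheme has guarantee $d+\lceil\log_qM\rceil$, and guarantee $d$ if $q>M$;*
2. *with the links reversed, a causal scheme broadcasts a model to all orbits by slot $\tau(d)$ with probability at least $1-M/(q-1)$.*

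*Proof.* Fix $\Omega$ and all models except $X_m$. Given the earlier receptions of the PS, the output of GS $g$ in slot $t$ takes at most $q^{\min\{u_{m,g}(t),c_g(t)\}}$ values. The view of the PS therefore takes at most $q^{n_m(T)}$ values, whereas $S$ takes $q^d$.

For the other claims, give each GDL symbol $i$ an independent uniform vector $v_i\in\mathbb Z_q^d$. Any $n$ of these lie in a common hyperplane with probability less than $q^{d-n}/(q-1)$. Under either guarantee in claim 1, a union bound gives a choice in which each orbit's vectors span $\mathbb Z_q^d$.

Orbit $m$ writes $X_m=\sum_i z_{m,i}v_i$, using only its own positions, and sends the coefficients. The GSs forward $y_i=\sum_mz_{m,i}$, and the PS computes $\sum_iy_iv_i=S$. To broadcast a model $X$, the PS sends the symbols $v_i^\top X$. ∎

The broadcast code needs no foresight. The summation code does, because the first coefficient of an orbit depends on all its later positions. Our causal scheduler instead follows two principles. Each symbol should carry a coordinate that many of its orbits still owe, and orbits that have already used many positions should count for more.

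### B. Proposed Scheduler

Let $d\ge2$, $\gamma=d/(d-1)$ and $J=\lceil d\ln M\rceil$. Orbit $m$ has a pending set $P_m$, initially $[d]$, and an age $a_m$, initially $0$.

**Algorithm 1.** Process the GDL symbols in chronological order, using a fixed order within each slot. For a symbol with access set $A$:

1. *Urgent step.* If some $m\in A$ has $a_m=J$ and $P_m\ne\emptyset$, choose a coordinate $j\in P_m$.
2. *Ordinary step.* Otherwise, choose $j$ to maximize $\sum_{m\in A:\,j\in P_m}\gamma^{a_m}$. Then set $a_m\leftarrow\min\{a_m+1,J\}$ for all $m\in A$.
3. *Transmission.* Each $m\in A$ with $j\in P_m$ sends $X_m[j]$ and deletes $j$ from $P_m$. The GS forwards the sum, and the PS adds it to its coordinate $j$.

Ties are broken by smallest index. The ordinary step derandomizes a uniformly random choice of coordinate, as is standard for disjoint set covers [8], [9]. The urgent step clears the few coordinates that remain.

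### C. Advantages of the Proposed Scheduler

The schedule depends only on the plan so far, and the only operation on data is addition. If the GDLs are never a bottleneck, each access set contains at most one orbit, and the algorithm finishes at the optimal slot $\tau(d)$.

If all orbits share one GS and $u_{m,g}(t)=c_g(t)$, the algorithm uses $d$ GDL symbols. Any scheme that forwards the models separately, including per-slot maximum flow, uses $Md$. For $M=72$, forwarding therefore has no guarantee below $72d$, whereas Algorithm 1 has guarantee about $5.3d$.

## IV. Latency Analysis for Causal Aggregation

We first show that the guarantee of Algorithm 1 has the optimal order among all codes.

**Theorem 1 (Price of Causality).** *For all $q\ge2$, $M\ge2$ and $d\ge1000$,*

$$\frac{d\,(\ln M-8)}{13}\ \le\ D^\star\ \le\ \lceil d\ln M\rceil+d .$$

*Algorithm 1 attains the upper bound with exact recovery. The lower bound holds already for genie-aided schemes on on-off plans.*

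*Proof.* See Appendix C. ∎

The lower bound holds however large $d$ and $q$ are, so long blocks and large alphabets do not avoid it. It follows from an inequality for independent outages.

**Theorem 2 (Converse under Independent Outages).** *Consider an on-off plan of $T$ slots in which the events $\{m\in A_t\}$ are independent, each with probability $p\in(0,1)$. Let the models be independent and uniform. For any scheme of the form (1), put $\eta=H(S\mid Y_{\le T},\Omega,A_1,\dots,A_T)/d$. Then, for every $R\in[1,M]$,*

$$(1-\eta)\ln\frac MR-\frac14\ \le\ T\left[\frac bd\ln R+\frac{p}{(1-p)R}\right]. \tag{2}$$

*Proof.* See Appendix B. ∎

To interpret (2), suppose the PS is given every model except those in a random subset of density $y$. It must still learn the sum over that subset, for every $y$ from $1/M$ to $1/R$. This range has logarithmic length $\ln(M/R)$, which gives the left side.

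Earlier transmissions cannot distinguish the orbits that are visible now from those in outage. As a result, one slot can contribute its $b$ symbols only over a total logarithmic length $\ln R$, which gives the first term on the right. The second term is the error in this comparison.

**Remark 1 (Failure of Duality).** Over a large prime field, Proposition 1 gives requirement $d$ for plan-aware summation and for causal broadcasting. Theorem 1 gives $\Theta(d\log M)$ for causal summation. The two directions are therefore not dual under slot-by-slot operation.

**Remark 2 (Buffered GSs).** Suppose GSs can store data, and let $n_m(T)$ be the maximum flow with storage. The optimal guarantee over all plans is still $\Theta(d\log M)$, as shown in Appendix F. The converse then uses intermittent GDLs. We claim no such lower bound for GSs that have both buffers and permanently available GDLs.

Learning often needs only an approximate average. Let the orbits hold arbitrary $x_m\in[0,1]^d$, with mean $\bar x$. Let $D_\mu^\star$ be the smallest guarantee of a causal scheme whose estimate satisfies $\mathbb E\|\hat x-\bar x\|_2^2\le\mu d$ for all inputs. Links carry words of $\Theta(\log(1/\mu))$ bits.

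**Corollary 1 (Real-Valued Models).** *Let $M$, $d$ and $1/\mu$ exceed a sufficiently large absolute constant, and let $q$ be a prime in $[8/\mu,\mu^{-2}]$. Then*

$$D_\mu^\star=\Theta\big(d\log\min\{M,1/\mu\}\big),$$

*with absolute implied constants. A plan-aware scheme reaches the same accuracy with guarantee $d+\lceil\log_qM\rceil$.*

*Proof.* See Appendix D. ∎

Finally, let the plan also contain directed inter-orbit links. Orbits may store what they receive and use it from the next slot on. Now $n_m(T)$ denotes the maximum flow from orbit $m$ to the PS in the time-expanded network.

**Theorem 3 (Inter-Orbit Links).** *There is an absolute constant $C$ such that, for all $M\ge10$, $q\ge2$ and $d\ge1$, the guarantee $D$ of every reliable causal scheme satisfies*

$$D\ge d\left(Me^{-C\sqrt{\ln M}}-1\right).$$

*If $q\ge100M(M+1)d$ is prime, then guarantee $Md$ is achievable.*

*Proof.* See Appendix E. ∎

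**Remark 3.** The scheme with guarantee $Md$ recovers every model. Thus, in the worst case, wanting only the sum saves at most a factor $M^{o(1)}$. Adding links cannot slow down a given plan. Theorem 3 says that a causal scheme may be unable to exploit the flow they offer.

## V. Case Studies

The two evaluations below are analytical.

### A. Three Orbits

The explicit lower bound in Theorem 1 exceeds $d$ only for very large $M$. A strict loss nevertheless appears at $M=3$. Consider the two on-off plans

$$\{1,2\},\{1,2\},\{3\},\{3\}\qquad\text{and}\qquad\{1,2\},\{2,3\},\{1,3\},\emptyset .$$

Both give each orbit flow $2b$, so $2b=d$ suffices for a plan-aware scheme over a prime field with $q>3$. Appendix F shows that a causal scheme that is exact on both plans needs $2b\ge6d/5$.

### B. Stationary Outages

Let an on-off plan run indefinitely with independent outages and $p=1/2$. Suppose a model occupies $\kappa=d/b=\lceil\ln M\rceil$ slots, and let $q>M$ be prime.

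By Hoeffding's inequality, with probability at least $1-1/M$ every orbit is visible at least $\kappa$ times in the first $8\kappa$ slots. A plan-aware scheme then finishes in $O(\log M)$ slots. In the same way, Algorithm 1 finishes in $O(\log^2M)$ slots with high probability.

For a causal scheme that is reliable on average over the plan, Lemma 1 in the Appendix and (2) with $R=\kappa$ give

$$T\ge\frac{\kappa\,\big(0.9\ln(M/\kappa)-1/4\big)}{1+\ln\kappa}=\Omega\!\left(\frac{\log^2M}{\log\log M}\right).$$

The separation therefore also appears in elapsed time under a stationary link process.

## VI. Conclusion

Not knowing future link states costs a factor $\Theta(\log M)$ in worst-case capacity for global model aggregation, although it costs nothing for broadcasting. No code avoids this factor, and an uncoded scheduler attains it. With inter-orbit links the factor becomes $M^{1-o(1)}$. We have not determined the leading constant in Theorem 1, which lies between $1/13$ and $1$, or the subpolynomial factor in Theorem 3.

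## Appendix

### A. Preliminaries

In all converse arguments, the models are independent and uniform.

**Lemma 1.** *If $\hat S$ is reliable, then $H(S\mid\hat S)\le0.081\,d$.*

*Proof.* Apply Fano's inequality to each coordinate and use concavity. The binary entropy of $1/100$ is less than $0.081$ bits, so

$$\frac{H(S\mid\hat S)}d\le\frac{0.081+0.01\log_2(q-1)}{\log_2q}.$$

This equals $0.081$ for $q=2$ and is less than $0.07$ for $q\ge3$. ∎

**Lemma 2.** *Let $F:(0,1]\to[0,B]$ be nondecreasing, let $c\ge1$, and let $0<\alpha\le\beta\le1/c$. Then*

$$\int_\alpha^\beta[F(cy)-F(y)]\frac{dy}y\le B\ln c .$$

*Proof.* The integral equals $\int_\beta^{c\beta}F(y)\,dy/y-\int_\alpha^{c\alpha}F(y)\,dy/y$. ∎

Now fix an on-off plan and a scheme of the form (1). For $U\subseteq[M]$, let $H_U$ denote entropy conditioned additionally on $(X_{U^c},\Omega)$. Define

$$h_t(U)=H_U(S\mid Y_{\le t}),\qquad f_t(U)=H_U(Y_t\mid Y_{<t},S).$$

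We use three facts.

**(F1)** Both functions are nondecreasing in $U$, since enlarging $U$ removes conditioning. Moreover, $0\le h_t\le d$, $0\le f_t\le b$, and $h_0(U)=d$ for $U\ne\emptyset$.

**(F2)** Expanding the conditional mutual information of $S$ and $Y_t$ in two ways gives

$$h_{t-1}(U)-h_t(U)=H_U(Y_t\mid Y_{<t})-f_t(U).$$

This quantity is at most $b$. By (1), it is zero when $U\cap A_t=\emptyset$.

**(F3)** The set function $h_t$ depends on the plan only through $A_1,\dots,A_t$. This is where causality enters.

**Lemma 3 (One-Slot Inequality).** *Let $U\subseteq U'$, $V=U'\setminus A_t$ and $W=U\cup V$. Then*

$$h_{t-1}(U)-h_t(U)\le\big[h_{t-1}(W)-h_{t-1}(V)\big]+\big[f_t(U')-f_t(U)\big].$$

*Proof.* We have

$$
\begin{aligned}
h_{t-1}(U)-h_t(U)
&\overset{(a)}\le H_W(Y_t\mid Y_{<t})-f_t(U)\\
&\overset{(b)}=h_{t-1}(W)-h_t(W)+f_t(W)-f_t(U)\\
&\overset{(c)}\le h_{t-1}(W)-h_t(V)+f_t(U')-f_t(U).
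\end{aligned}
$$

Step (a) uses (F2) and $U\subseteq W$. Step (b) is (F2) for $W$. Step (c) uses (F1) and $V\subseteq W\subseteq U'$. Finally, $h_t(V)=h_{t-1}(V)$ because $V\cap A_t=\emptyset$. ∎

### B. Proof of Theorem 2

Give the orbits independent uniform labels $\xi_m\in[0,1]$, independent of everything else. The labels exist only in the analysis. Put $U_y=\{m:\xi_m\le y\}$, and define

$$\bar h_t(y)=\mathbb E\,h_t(U_y),\qquad\bar f_t(y)=\mathbb E\,f_t(U_y),$$

where the expectations are over the labels and the plan. By (F1), both are nondecreasing in $y$.

For $y\le1/R$, apply Lemma 3 with $U=U_y$ and $U'=U_{Ry}$. The set $V$ contains each orbit independently with probability $z=(1-p)Ry$. The set $W$ contains each orbit independently with probability

$$(1-p)Ry+py=cz,\qquad\text{where } c=1+\frac p{(1-p)R}.$$

Both sets are determined by the labels and $A_t$. By (F3), they are independent of the set function $h_{t-1}$. Taking expectations therefore gives

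$$\bar h_{t-1}(y)-\bar h_t(y)\le\big[\bar h_{t-1}(cz)-\bar h_{t-1}(z)\big]+\big[\bar f_t(Ry)-\bar f_t(y)\big].$$

Integrate against $dy/y=dz/z$ over $1/M\le y\le1/R$. Since $cz\le Ry\le1$, Lemma 2 applies to both brackets. Their integrals are at most $d\ln c$ and $b\ln R$, respectively. Summing over $t$ and using $\ln c\le c-1$, we obtain

$$\int_{1/M}^{1/R}\big[\bar h_0(y)-\bar h_T(y)\big]\frac{dy}y\le T\left[\frac{dp}{(1-p)R}+b\ln R\right]. \tag{3}$$

By (F1),

$$\bar h_T(y)\le\bar h_T(1)=\eta d,\qquad \bar h_0(y)=d\big(1-(1-y)^M\big)\ge d\big(1-e^{-My}\big).$$

Since $\int_1^\infty e^{-s}\,ds/s<1/4$, the left side of (3) is at least $d\,[(1-\eta)\ln(M/R)-1/4]$. Dividing by $d$ proves (2). ∎

### C. Proof of Theorem 1

*1) Converse:* Let $k=\lceil\ln M\rceil+5$. Call an on-off plan of $2k$ slots *good* if every orbit is visible in at least $k$ slots. We claim that any scheme of the form (1) that is reliable on every good plan satisfies

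$$9.22\,\frac{kb}d\ \ge\ 0.73\ln M-5.53. \tag{4}$$

For $M<100$ the right side is negative, so assume $M\ge100$. Draw the plan as in Theorem 2, with $p=9/10$ and $T=2k$. A given orbit is in outage at least $k$ times with probability

$$\sum_{i\ge k}\binom{2k}i(0.1)^i(0.9)^{2k-i}\le4^k(0.09)^k\le e^{-k}.$$

The plan thus fails to be good with probability at most $Me^{-k}\le e^{-5}<0.007$. Use Lemma 1 on good plans and the trivial bound $d$ on the others. This gives $\eta\le0.09$.

Now apply (2) with $R=100$ and $\ln100<4.61$:

$$0.91(\ln M-4.61)-0.25\le9.22\,\frac{kb}d+0.18k .$$

Since $k\le\ln M+6$, inequality (4) follows.

Given a scheme with guarantee $D$, take $b=\lceil D/k\rceil$. Every good plan has $\tau(D)\le2k$, so (4) applies. Also $kb\le D+k$, and $9.22\,k/d\le0.01(\ln M+6)$ for $d\ge1000$. Hence

$$9.22\,\frac Dd\ge0.72\ln M-5.59\ge0.72(\ln M-8).$$

As $9.22/0.72<13$ and $D\ge0$, the lower bound follows.

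*2) Achievability:* Algorithm 1 sends each pair $(m,j)$ at most once. It therefore suffices to show that all pending sets become empty. Define

$$\Phi=\sum_m|P_m|\gamma^{a_m},$$

whose initial value is $Md$.

In an ordinary step, let $\Phi_A$ be the contribution of the access set to $\Phi$. The scores of the $d$ coordinates add up to $\Phi_A$, so deleting the chosen coordinate leaves at most $(1-1/d)\Phi_A$. Increasing the ages multiplies this by at most $\gamma$. Thus $\Phi$ does not increase.

An urgent step lowers $\Phi$ by at least $\gamma^J\ge e^{J/d}\ge M$. After $d$ urgent steps we would have $\Phi=0$.

Suppose orbit $m$ has belonged to $J+d$ access sets and still has $P_m\ne\emptyset$. At most $J$ of those steps were ordinary, because after $J$ ordinary steps the orbit triggers the urgent rule. At least $d$ were therefore urgent. This forces $\Phi=0$, a contradiction. ∎

### D. Proof of Corollary 1

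*1) Achievability:* Let $Q=\lceil3/\mu\rceil$, so that $q\ge2Q$. Each orbit independently rounds $Qx_m[j]/M$ to an adjacent integer without bias. The variance of each rounded value is at most its mean.

If $M\le Q$, run Algorithm 1 on these integers modulo $q$. Otherwise, run it with $J=\lceil d\ln Q\rceil$ and no urgent steps. In the second case all ages equal $J$ at slot $\tau(J)$, and $\Phi\le Md$ gives $\sum_m|P_m|\le Md/Q$.

In either case the guarantee is $O(d\log\min\{M,Q\})$. If $o_j$ is the fraction of orbits missing from coordinate $j$, then $o_j$ depends only on the plan and $\sum_jo_j\le d/Q$.

The integer sum $Z_j$ of the delivered values has mean and variance at most $Q$. Chebyshev's inequality gives $\Pr(Z_j\ge q)\le1/Q$. The PS outputs $\hat x[j]=\min\{1,(Z_j\bmod q)/Q\}$. Accounting for variance, bias and overflow,

$$\mathbb E\big(\hat x[j]-\bar x[j]\big)^2\le\frac1Q+o_j^2+\frac1Q .$$

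The average over $j$ is at most $3/Q\le\mu$. Using Proposition 1 in place of Algorithm 1 proves the plan-aware claim.

*2) Converse:* Let $q'=\lfloor\mu^{-1/5}\rfloor$, $N=\min\{M,q'\}$ and $s=\lfloor M/N\rfloor\ge M/(2N)$. From a real-valued scheme with guarantee $D$, we build a genie-aided scheme for $N$ models $X_i\in\{0,\dots,q'-1\}^d$.

Represent model $i$ by $s$ orbits, all holding $X_i/q'$ and all having the visibility of model $i$. Any remaining orbits hold zero and have the visibility of model 1. The genie-aided GS can simulate all visible orbits.

The mean of the real models is $\frac{s}{Mq'}\sum_iX_i$, where the sum is over the integers. Its coordinates lie on a grid of spacing at least $1/(2q'^2)$. By Markov's inequality, rounding the estimate to this grid fails on an expected fraction of coordinates at most $16q'^4\mu\le16\mu^{1/5}$. For small $\mu$, this yields a reliable estimate of the sum modulo $q'$.

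Take $k=\lceil\ln N\rceil+5$ and $b=\lceil D/k\rceil$. For small $\mu$ we have $q\le q'^{11}$, so each slot's output fits in $11b$ symbols of $\mathbb Z_{q'}$. Inequality (4) for the $N$ models gives

$$9.22\cdot11\,\frac{D+k}d\ge0.73\ln N-5.53 .$$

For sufficiently large $d$ and $N$, this implies $D=\Omega(d\log N)=\Omega(d\log\min\{M,1/\mu\})$. ∎

### E. Proof of Theorem 3

*1) Construction:* We use the set system of Ruzsa and Szemerédi [15]. Let $N=\lfloor M/10\rfloor$. By Behrend's theorem [16], there is a set $\Lambda\subseteq[N]$ with no nontrivial three-term arithmetic progression and with $|\Lambda|\ge Ne^{-C'\sqrt{\ln N}}$, where $C'$ is an absolute constant.

Call the orbits in $[2N]$ *sources*, and define

$$\mathcal L_\ell=\ell+\Lambda\quad(\ell\in[N]),\qquad\mathcal R_r=(r-\Lambda)\cap[2N]\quad(r\in[3N]).$$

For $\lambda\in\Lambda$ and $r=\ell+2\lambda$,

$$\mathcal L_\ell\cap\mathcal R_r=\{\ell+\lambda\}. \tag{5}$$

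Indeed, $\ell+\lambda_1=r-\lambda_2$ means $\lambda_1+\lambda_2=2\lambda$, which forces $\lambda_1=\lambda_2=\lambda$.

Assign to each of these $4N$ sets two further orbits, its *collector* and its *carrier*. For each $(\ell,\lambda)\in[N]\times\Lambda$, put $r=\ell+2\lambda$ and consider the following four-slot plan. There is one GS, and the GDL and all listed links have capacity $D$.

1. Every orbit other than a source has a GSL.
2. Every source has a link to the collector of each set containing it.
3. Every collector has a link to its carrier.
4. The carriers of $\mathcal L_\ell$ and $\mathcal R_r$ have GSLs, as do all sources in $O=[2N]\setminus(\mathcal L_\ell\cup\mathcal R_r)$.

Every orbit has flow at least $D$, so a scheme with guarantee $D$ is reliable on each plan. The plans agree in their first three slots.

*2) Converse:* Condition throughout on $\Omega$ and the models of all non-sources. This fixes all feedback before slot 4.

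Let $Z_\ell$ consist of the slot-3 message of the collector of $\mathcal L_\ell$, together with $\sum_{m\in\mathcal L_\ell}X_m$. It is a function of $X_{\mathcal L_\ell}$ and has entropy at most $D+d$. Define $Z'_r$ likewise for $\mathcal R_r$. By causality, these variables are the same in all the plans.

Fix $(\ell,\lambda)$ and put $i=\ell+\lambda$. The estimate of the PS is a function of $(Z_\ell,Z'_r,X_O)$. By (5),

$$X_i=\sum_{m\in\mathcal L_\ell}X_m+\sum_{m\in\mathcal R_r}X_m+\sum_{m\in O}X_m-S .$$

Lemma 1 therefore gives $H(X_i\mid Z_\ell,Z'_r,X_O)\le0.1d$. We may drop $X_O$, which is independent of the other three variables jointly. By (5) again, $Z_\ell$ and $Z'_r$ are conditionally independent given $X_i$. Hence

$$0.9d\le I(X_i;Z_\ell,Z'_r)\le I(X_i;Z_\ell)+I(X_i;Z'_r).$$

Sum over all $(\ell,\lambda)$. For fixed $\ell$, and also for fixed $r$, the indices $i$ that occur are distinct. Independence of the models gives $\sum_iI(X_i;Z)\le H(Z)$ for any $Z$. Therefore

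$$0.9\,dN|\Lambda|\le4N(D+d).$$

Thus $D\ge d(|\Lambda|/5-1)$, and $N\ge M/20$ gives the stated bound.

*3) Achievability:* Use random linear network coding [7]: every transmitted symbol is a uniformly random linear combination of the symbols its sender holds. The analysis is the path argument of [17].

If all flows are at least $Md$, the max-flow min-cut theorem gives $Md$ paths to the PS, $d$ from each orbit, that share no transmitted symbol. Replacing returns to an orbit by storage, we may assume that each path has at most $M+1$ transmissions.

Advance the paths one transmission at a time, in chronological order. Their current symbols initially form a basis of the linear forms in the $Md$ inputs. Each new symbol has a uniform coefficient on the symbol it replaces, so a step destroys the basis with probability $1/q$. The PS thus recovers all models except with probability at most $M(M+1)d/q\le1/100$. ∎

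### F. Buffered GSs and Three Orbits

*1) Proof of Remark 2:* For the converse, serve each slot $t$ of an on-off plan by its own GS, whose links are active only in slot $t$. Storage changes neither the flows nor the form (1), so the proof of Theorem 1 applies.

For achievability, use $\Omega$ to label the successive GDL positions of each GS with independent uniform coordinates. Whenever orbit $m$ can send a symbol to that GS, it fills the earliest untransmitted position that it has not yet filled, sending the coordinate named by the label. At each position, the GS forwards the sum of those stored contributions that have not already been counted. It can identify them from $\Omega$ and the plan so far.

The positions filled by orbit $m$ depart as a work-conserving queue with arrivals $u_{m,g}(t)$ and service $c_g(t)$. The number transmitted by slot $T$ is therefore

$$\min_{0\le s\le T}\Big[\sum_{t\le s}u_{m,g}(t)+\sum_{s<t\le T}c_g(t)\Big],$$

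which is the maximum flow through GS $g$. These positions do not depend on the labels. If every flow is at least $D$, a given coordinate is incomplete with probability at most $Me^{-D/d}$. Hence $D=\lceil d\ln(100M)\rceil$ suffices for reliability.

*2) Proof of the Bound in Section V-A:* By (F3), the two plans have the same $h_1$. By (F2), both $h_1(\{1\})$ and $h_1(\{2\})$ are at least $d-b$.

In the first plan, orbits 1 and 2 are absent after slot 2. Exactness forces $h_2(\{1,2\})=0$, so $h_1(\{1,2\})\le b$.

In the second plan, the same reasoning gives $h_2(\{2\})=0$. Apply Lemma 3 at $t=2$ with $U=\{2\}$ and $U'=\{1,2\}$, so that $V=\{1\}$ and $W=\{1,2\}$. This yields

$$f_2([3])\ge f_2(\{1,2\})\ge h_1(\{1\})+h_1(\{2\})-h_1(\{1,2\})\ge2d-3b .$$

Orbit 3 is absent from slot 1, so $h_1([3])=d$. Exactness gives $h_3([3])=0$. Applying (F2) to slots 2 and 3,

$$d\le\big(b-f_2([3])\big)+b\le5b-2d .$$

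Thus $2b\ge6d/5$. ∎

## References

[1] Y. Shi, L. Zeng, J. Zhu, Y. Zhou, C. Jiang, and K. B. Letaief, "Satellite federated edge learning: Architecture design and convergence analysis," arXiv:2404.01875, 2024.

[2] R. Koetter, M. Effros, T. Ho, and M. Médard, "Network codes as codes on graphs," in *Proc. CISS*, 2004.

[3] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, 2012.

[4] R. Appuswamy, M. Franceschetti, N. Karamchandani, and K. Zeger, "Network coding for computing: Cut-set bounds," *IEEE Trans. Inf. Theory*, 2011.

[5] Y. Zhou and H. Sun, "On the computation rate of All-Reduce," arXiv:2602.22482, 2026.

[6] R. Yang, "A theory of collective communications," arXiv:2612.45381.

[7] T. Ho et al., "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, 2006.

[8] A. Pananjady, V. K. Bagaria, and R. Vaze, "The online disjoint set cover problem and its applications," in *Proc. IEEE INFOCOM*, 2015.

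[9] M. Bienkowski, J. Byrka, and Ł. Jeż, "Online disjoint set covers: Randomization is not necessary," in *Proc. STACS*, 2025, arXiv:2404.15554.

[10] B. Bollobás, D. Pritchard, T. Rothvoß, and A. Scott, "Cover-decomposition and polychromatic numbers," *SIAM J. Discrete Math.*, 2013.

[11] Q. Bramas, T. Masuzawa, and S. Tixeuil, "Distributed online data aggregation in dynamic graphs," arXiv:1602.01065, 2016.

[12] J.-Y. Chen and G. Pandurangan, "Optimal gossip-based aggregate computation," arXiv:1001.3242, 2010.

[13] B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons, "The cost of fault tolerance in multi-party communication complexity," *J. ACM*, 2014.

[14] M. N. Krishnan, A. Thomas, and B. Sasidharan, "Hierarchical coded gradient aggregation based on layered MDS codes," arXiv:2311.14116, 2023.

[15] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

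[16] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, 1946.

[17] S. Jaggi et al., "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, 2005.
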